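# ON THE CONVERGENCE OF THE WHOLE SEQUENCE IN NONDIFFERENTIABLE OPTIMIZATION WITH TAME DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Polak's theory of phase I - phase II algorithms establishes that accumulation points are stationary. We prove that the whole sequence converges, and has finite length, when the cost and constraint functions are locally Lipschitz and tame (for example, semialgebraic or subanalytic) and some accumulation point satisfies a constraint qualification. We require an Armijo step size rule, an integrability condition on the cross over function, and one additional axiom on the direction finding maps. The axiom holds for Goldstein's maps, and for the usual maps of max functions with Lipschitz gradients. No convexity, Clarke regularity or growth condition is assumed. The proof rests on a Łojasiewicz inequality for convex combinations of generalized gradients taken at different points. Under conditions stated below, this inequality also yields convergence of gradient sampling and bundle iterates on tame problems, and a smaller iteration bound for Goldstein's method.

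## 0. INTRODUCTION

### 0.1. Accumulation Points and Limits

Worst case design specifications lead to the problem

$$\mathrm P:\qquad \min\{f(x)\mid \psi(x)\le 0\},\tag{0.1.1}$$

where $f,\psi:\mathbb R^n\to\mathbb R$ are locally Lipschitz continuous (l.L.c.). Unconstrained problems are included by setting $\psi\equiv-2$.

Let $\partial$ denote the Clarke generalized gradient. A feasible point $x$ is *stationary* if $0\in\partial f(x)$, or if $\psi(x)=0$ and $0\in\operatorname{co}(\partial f(x)\cup\partial\psi(x))$. A feasible point is *normal* if $\psi(x)<0$ or $0\notin\partial\psi(x)$.

Polak [Pol.1] gave axioms for *convergent direction finding* (c.d.f.) maps and built a phase I - phase II algorithm on them. His Theorem 6.4 asserts that every accumulation point is feasible and stationary, provided that $0\notin\partial\psi(x)$ whenever $\psi(x)\ge0$. It does not assert that the iterates settle on one design. In fact, his axioms allow them to wander forever along a segment, even for $f(u,v)=|v|$ (Example 5.3).

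We call P *tame* if, on each closed ball, $f$ and $\psi$ are definable in a common o-minimal structure over the real field. Our main result, Theorem 5.1, concerns Polak's algorithm with Armijo steps. It assumes that P is tame, that the c.d.f. maps satisfy a locality axiom, and that the reciprocal of the cross over function is integrable at zero. Under Polak's hypothesis on $\psi$, it gives the alternative

$$\|x_i\|\to\infty,\qquad\text{or}\qquad \sum_i\|x_{i+1}-x_i\|<\infty\ \text{ and }\ \lim x_i\text{ is stationary}.$$

### 0.2. The Need for a New Inequality

Convergence of a whole sequence is usually deduced from the Kurdyka–Łojasiewicz inequality, which bounds $\operatorname{dist}(0,\partial f(x))$ from below in terms of $f(x)$. The algorithms considered here do not descend at that rate. To avoid jamming, they average gradients from several points, and the average can be far shorter than every element of $\partial f(x)$.

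Theorem 3.1 gives a lower bound for such averages. It is valid for all tame l.L.c. functions, as long as the mean linearization error stays below a fixed fraction of the cost gap. From it we obtain a *continuous* optimality function which satisfies a Łojasiewicz inequality near normal points.

### 0.3. Contents and Bibliographical Notes

Section 1 lists tame design constraints, and Section 2 collects preliminaries. Section 3 proves the inequality. Section 4 applies it to an algorithm model, Section 5 to Polak's algorithm, and Section 6 to implementable methods.

Convergence of whole sequences is known in the following settings:

- descent methods for analytic functions [Abs.1];
- methods which bound a true subgradient by the step length [Att.1];
- sequential quadratic programming with smooth tame data [Bol.2];
- bundle methods for weakly convex functions with an error bound [Ate.1];
- the subgradient method with steps of order $1/i$, in polynomially bounded structures [Lai.1] (see [Chz.1] for rates of that method).

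The closest work is that of Noll [Nol.1] on subgradient-oriented descent. He assumes a strict standard model and a strong Kurdyka–Łojasiewicz condition, and he shows that the usual inequality alone is insufficient. Lower bounds for Goldstein's averages are studied in [Dav.3, Kon.1, Lew.1], near minimizers with additional growth and smoothness structure. We know of no earlier inequality or convergence theorem of the present kind for arbitrary tame l.L.c. data.

Several ingredients are borrowed. Selecting a definable curve of worst points is Kurdyka's idea [Kur.1], extended to nonsmooth functions in [Bol.1]. Lemma 2.2 is the standard trapping argument [Abs.1]. Linearization errors and distance measures come from bundle methods [Mif.1, Kiw.1]. Proposition 5.1 follows Polak's reasoning, and Example 5.2 uses a Brøndsted–Rockafellar type argument.

## 1. DESIGN EXAMPLES

The following constraint functions are l.L.c. and tame.

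**Example 1.1 (Frequency response).** Let $H(x,j\omega)$ be a matrix of rational functions with no poles on $\mathbb R^n\times[\omega',\omega'']$. Then

$$\psi(x)=\max\{\|H(x,j\omega)u\|^2-b\mid \omega\in[\omega',\omega''],\ \|u\|=1\}$$

is semialgebraic, whatever the multiplicities of the singular values.

**Example 1.2 (Time response).** Let $y(t,x)$ be a scalar output of a linear system whose matrices are analytic in $x$, driven by a polynomial input. Then $\psi(x)=\max_{t\in[0,T]}y(t,x)-b$ is subanalytic.

**Example 1.3 (Tolerancing and tuning).** For analytic $\varphi^j$, finitely many $j$, and boxes $Y,Z$, the function $\psi(x)=\max_{y\in Y}\min_{z\in Z}\max_j\varphi^j(x,y,z)$ is subanalytic. In general it is not Clarke regular.

## 2. PRELIMINARY RESULTS

We write $B$ for the closed unit ball, $B(x,\rho)=x+\rho B$, and $e_\pm=\max\{\pm e,0\}$. The letters $c,C$ denote positive constants which may change from line to line.

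### 2.1. Definable Functions

We use the following facts; see [Dri.1].

**(D1)** A definable subset of $\mathbb R$ either contains or misses some interval $(0,\eta)$.

**(D2)** A definable function on $(0,\eta)$ is continuously differentiable and monotone on a smaller such interval, and its derivative is definable. If the function is bounded, its derivative is therefore integrable near $0$.

**(D3)** A definable family of nonempty sets has a definable selection.

**(D4)** A positive semialgebraic or globally subanalytic function of $t$ is asymptotic to some $ct^r$ as $t\downarrow0$.

If $F$ is l.L.c. and definable, then the graph of $\partial F$ is definable, and the following chain rule holds [Bol.1], [Dav.1, Theorem 5.8].

**(D5)** For every absolutely continuous curve $z(\cdot)$ and almost every $t$, $(F\circ z)'(t)=\langle\xi,z'(t)\rangle$ for all $\xi\in\partial F(z(t))$.

**Lemma 2.1.** Let $e(\cdot)$ be bounded and definable on $(0,\eta)$, and let $\zeta>0$. Then there is a $C$ such that, for all small $t>0$,

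$$e'(t)\le \frac{e_+(t)}{t}+\zeta+C\,e_-(t)\,|e'(t)|.\tag{2.1}$$

**Proof.** Let $e_0=\lim_{t\downarrow0}e(t)$. If $e_0<0$, take $C=2/|e_0|$. If $e$ is nonincreasing near $0$, there is nothing to prove.

In the remaining case $e\ge0$ near $0$. By (D1), either $e'\le e/t+\zeta$ for all small $t$, or the reverse inequality holds for all small $t$. The reverse inequality gives $(e/t)'>\zeta/t$. Then $e(t)/t\to-\infty$ as $t\downarrow0$, which is impossible. ■

### 2.2. Sequences of Finite Length

**Definition 2.1.** A *weight* is a positive, continuous, nonincreasing, integrable function on an interval $(0,\eta)$.

**Lemma 2.2.** Let $V$ be continuous, and let $\{x_i\}$ have an accumulation point $\hat x$. Suppose that $V(x_{i+1})<V(x_i)$ whenever $x_{i+1}\ne x_i$, and put $t_i=V(x_i)-V(\hat x)$. Suppose that, for some $\rho>0$ and some weight $W$,

$$\|x_{i+1}-x_i\|\le W(t_i)(t_i-t_{i+1})\quad\text{whenever }x_i\in B(\hat x,\rho),\ 0<t_i<\eta.\tag{2.2}$$

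Then $\{x_i\}$ has finite length, $x_i\to\hat x$, and $\|x_i-\hat x\|\le\int_0^{t_i}W$ for large $i$.

**Proof.** We have $t_i\downarrow0$, and the sequence is constant once $t_i=0$. Let $\Phi(t)=\int_0^tW$. Since $W$ is nonincreasing, the bound in (2.2) is at most $\Phi(t_i)-\Phi(t_{i+1})$.

Choose $k$ with $t_k<\eta$ and $\|x_k-\hat x\|+\Phi(t_k)<\rho$. By induction, all later iterates remain in $B(\hat x,\rho)$. Summing (2.2) gives $\sum_{l\ge i}\|x_{l+1}-x_l\|\le\Phi(t_i)$ for all $i\ge k$. ■

## 3. A ŁOJASIEWICZ INEQUALITY FOR BUNDLES

Fix a closed ball $X$. Let $L\ge1$ be a Lipschitz constant for $f$ and $\psi$ on a neighborhood of $X$.

**Definition 3.1.** A *cut* is a triple $(F,z,\xi)$ with $F\in\{f,\psi\}$, $z\in X$ and $\xi\in\partial F(z)$. Put $\iota=1$ for a *cost cut* ($F=f$) and $\iota=0$ for a *constraint cut* ($F=\psi$). The *error* of the cut at $x\in X$ is

$$e=\iota f(x)-F(z)-\langle\xi,x-z\rangle.\tag{3.1}$$

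A *bundle* is a finite list of cuts with multipliers $\mu_j\ge0$, $\sum_j\mu_j=1$. At $x$ it determines the four quantities

$$g=\sum_j\mu_j\xi_j,\qquad s=\sum_j\mu_j\big(\|z_j-x\|+(e_j)_-\big),\qquad E=\sum_j\mu_j(e_j)_+,\qquad m=\sum_j\mu_j\iota_j.\tag{3.2}$$

By Carathéodory's theorem, any value of $(g,s,E,m)$ at $x$ is produced by a bundle of $n+4$ cuts. Bundles of this size form a compact set. A cost cut satisfies $|e|\le2L\|z-x\|$.

**Theorem 3.1.** Suppose that P is tame, and let $a\in\mathbb R$ and $\theta>0$. Then there is a definable weight $w$ on some $(0,\eta)$ with the following property. If $x\in X$ and $t=f(x)-a\in(0,\eta)$, then every bundle at $x$ satisfies

$$E\le(m-\theta)\,t\quad\Longrightarrow\quad w(t)\,(\|g\|+s)\ge1.\tag{3.3}$$

**Proof.** Let $A(t)$ be the set of pairs consisting of a point $x\in X$ with $f(x)=a+t$ and a bundle of $n+4$ cuts with $E\le(m-\theta)t$. These sets are compact and form a definable family. If they are empty for all small $t>0$, take $w=1$. Otherwise, by (D1), they are nonempty for all small $t>0$.

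By (D3), there is a definable selection

$$t\mapsto\big(x(t),\ \{\mu_j(t),\iota_j(t),z_j(t),\xi_j(t)\}_j\big)$$

which minimizes $\|g\|+s$ over $A(t)$. It suffices to verify the conclusion of (3.3) along this selection.

By (D2), after reducing $\eta$, the labels $\iota_j$ are constant. Moreover, all components of the selection, the functions $F_j\circ z_j$ and the errors $e_j$ are continuously differentiable. All of them are bounded.

By (D5) and continuity, $(F_j\circ z_j)'=\langle\xi_j,z_j'\rangle$. Differentiate (3.1), using $f(x(t))=a+t$. The terms in $z_j'$ cancel, and we obtain

$$\iota_j=\langle\xi_j,x'\rangle+\langle\xi_j',x-z_j\rangle+e_j'.\tag{3.4}$$

Multiplying by $\mu_j$ and summing gives

$$m=\langle g,x'\rangle+\sum_j\mu_j\langle\xi_j',x-z_j\rangle+\sum_j\mu_je_j'.\tag{3.5}$$

Now $\mu_j\|x-z_j\|\le s$ and $\mu_j(e_j)_-\le s$. Apply Lemma 2.1 to each $e_j$, with $\zeta=\theta/2$. For small $t$ this yields

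$$m\le\|g\|\,\|x'\|+s\sum_j\big(\|\xi_j'\|+C|e_j'|\big)+\frac Et+\frac\theta2.$$

Since $m-E/t\ge\theta$, it follows that

$$\frac\theta2\le(\|g\|+s)\,v(t),\qquad v=\|x'\|+\sum_j\big(\|\xi_j'\|+C|e_j'|\big).$$

The function $v$ is definable and continuous, and it is integrable near $0$ by (D2). Hence $w=1+2v/\theta$ satisfies (3.3). By (D2), $w$ is monotone near $0$. If it is nondecreasing there, replace it by a constant upper bound. ■

**Remark 3.1.** The theorem fails for $\theta=0$. Take $f(x)=|x|$, $a=0$, $x=t$, and the two cost cuts at $z=0$ with slopes $\pm1$ and equal multipliers. Then $g=0$, $m=1$ and $s=E=t$, so (3.3) would force $w(t)\ge1/t$.

## 4. AN OPTIMALITY FUNCTION AND AN ALGORITHM MODEL

**Lemma 4.1.** Let $\hat x\in X$ be feasible.

**(a)** Suppose that $x_i\in X$, $x_i\to\hat x$, and that there are bundles at $x_i$ with $\|g_i\|+s_i+E_i\to0$. Then $\hat x$ is stationary.

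**(b)** If $\hat x$ is normal, there exist $\rho>0$ and $\theta\in(0,\frac12]$ such that every bundle at any $x\in X\cap B(\hat x,\rho)$ satisfies

$$\|g\|+s+E<\theta\quad\Longrightarrow\quad m\ge2\theta.\tag{4.1}$$

**Proof.** (a) Reduce the bundles to $n+4$ cuts and pass to a convergent subsequence. The limit is a bundle at $\hat x$ with $g=0$ and $s=E=0$. Each of its cuts with $\mu_j>0$ has $z_j=\hat x$ and $e_j=0$. For a constraint cut, this means that $\psi(\hat x)=0$. Hence $\hat x$ is stationary.

(b) If the assertion fails, there are bundles as in (a) with $m_i\to0$. Their limit gives $\psi(\hat x)=0$ and $0\in\partial\psi(\hat x)$, a contradiction. ■

**Definition 4.1.** A *gauge* is a continuous, concave, strictly increasing function $\sigma:\mathbb R_+\to\mathbb R_+$ with $\sigma(0)=0$. It is *summable* if $\int_0^1dt/\sigma(t)<\infty$. For $x\in X$, we define

$$\Theta(x)=\inf\{\|g\|+s+\sigma(E)\},\tag{4.2}$$

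the infimum being taken over all bundles at $x$.

The functions $t^p$, $0<p<1$, are summable gauges. Every gauge is subadditive and satisfies $\sigma(Ct)\le C\sigma(t)$ for $C\ge1$.

The function $\Theta$ is continuous, being the infimum of an equicontinuous family. A feasible $x$ is stationary if and only if $\Theta(x)=0$. This follows from Lemma 4.1(a) in one direction, and by taking cuts at $z=x$ in the other.

**Proposition 4.1.** Suppose that P is tame, $\sigma$ is summable, and $\hat x\in X$ is normal. Then there exist $\rho>0$ and a weight $W$ such that

$$W\big(f(x)-f(\hat x)\big)\,\Theta(x)\ge1\tag{4.3}$$

for all $x\in X\cap B(\hat x,\rho)$ with $0<f(x)-f(\hat x)<\eta$.

If $f,\psi$ are subanalytic and $\sigma(t)=\sqrt t$, we may take $W(t)=Ct^{-\vartheta}$ for some $\vartheta\in[\frac12,1)$.

**Proof.** Take $\rho,\theta$ from Lemma 4.1(b), and $w$ from Theorem 3.1 with $a=f(\hat x)$. Let $t=f(x)-a$, and consider any bundle at $x$. There are three possibilities.

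- If $\|g\|+s+E\ge\theta$, then $\|g\|+s+\sigma(E)\ge\theta_1:=\min\{\theta/2,\sigma(\theta/2)\}$.
- If $E>\theta t$, then $\sigma(E)\ge\theta\sigma(t)$.
- Otherwise $m\ge2\theta$ and $E\le(m-\theta)t$, so $\|g\|+s\ge1/w(t)$.

Thus $W=1/\theta_1+1/(\theta\sigma)+w$ satisfies (4.3). The last assertion follows from (D4) and the integrability of $w$. ■

**Theorem 4.1 (Algorithm model).** Suppose that P is tame and $\sigma$ is summable. Let $\{x_i\}$ have a normal accumulation point $\hat x$ in the interior of $X$, and let $f(x_{i+1})<f(x_i)$ whenever $x_{i+1}\ne x_i$. Suppose that, for some $c>0$ and all $x_i$ in a neighborhood of $\hat x$,

$$f(x_i)-f(x_{i+1})\ge c\,\Theta(x_i)\,\|x_{i+1}-x_i\|.\tag{4.4}$$

Then $\{x_i\}$ has finite length and converges to $\hat x$.

**Proof.** By (4.3) and (4.4), Lemma 2.2 applies with $V=f$ and the weight $W/c$. ■

## 5. PHASE I - PHASE II ALGORITHMS

We first restate the axioms of [Pol.1, Definition 6.2].

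**Definition 5.1.** Convex compact sets $G_\varepsilon F(x)$, $\varepsilon\ge0$, form a family of *c.d.f. maps* for an l.L.c. function $F$ if the following hold.

**(a)** $G_0F(x)=\partial F(x)$, and the sets increase with $\varepsilon$.

**(b)** Each $G_\varepsilon F(\cdot)$ is bounded on bounded sets.

**(c)** The map $(\varepsilon,x)\mapsto G_\varepsilon F(x)$ is upper semicontinuous at every point $(0,\hat x)$.

**(d)** For all $\hat x$ and all $\varepsilon,\zeta>0$, we have $\partial F(\hat x)\subset G_\varepsilon F(x)+\zeta B$ for all $x$ near $\hat x$.

The additional axiom follows. By an *$F$-bundle* we mean a bundle of cost cuts for the unconstrained problem $\min F$.

**Definition 5.2.** The family is *$\sigma$-local* if each bounded set $D$ admits a closed ball $X\supset D$ and a constant $C$ with this property: for all $x\in D$, $\varepsilon\in[0,1]$ and $\xi\in G_\varepsilon F(x)$, some $F$-bundle in $X$ satisfies

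$$\|\xi-g\|+s+\sigma(E)\le C\sqrt\varepsilon.\tag{5.1}$$

The maps themselves are not required to be definable.

**Example 5.1.** For any l.L.c. function $F$, let

$$G_\varepsilon F(x)=\operatorname{co}\bigcup_{\|z-x\|\le\varepsilon}\partial F(z).$$

These are the maps of [Gol.1, Pol.2]. Properties (a)–(d) follow from the upper semicontinuity of $\partial F$. Each element of $G_\varepsilon F(x)$ is the vector $g$ of an $F$-bundle with $\|z_j-x\|\le\varepsilon$ and $|e_j|\le2L\varepsilon$. Hence the family is $\sigma$-local for $\sigma(t)=\sqrt t$.

**Example 5.2.** Let $F(x)=\max_{y\in Y}\varphi(x,y)$, with $Y$ compact and $\varphi,\nabla_x\varphi$ continuous. Suppose that $\nabla_x\varphi(\cdot,y)$ is Lipschitz on bounded sets, uniformly in $y$. By [Pol.1, Example 6.4], the sets

$$G_\varepsilon F(x)=\operatorname{co}\{\nabla_x\varphi(x,y)\mid \varphi(x,y)\ge F(x)-\varepsilon\}$$

are c.d.f. maps. We show that they are $\sigma$-local for $\sigma(t)=\sqrt t$.

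Let $\xi\in G_\varepsilon F(x)$, let $\Lambda$ be a Lipschitz constant for the gradients on $D+B$, and write $r=\|z-x\|$. For $r\le1$,

$$F(x)-F(z)+\langle\xi,z-x\rangle\le\varepsilon+\Lambda r^2/2.\tag{5.2}$$

Choose $z$ to minimize $F(z)-\langle\xi,z-x\rangle+(\Lambda/2+2)r^2$ over $B(x,1)$. Comparison with $z=x$ shows that the left side of (5.2) is at least $(\Lambda/2+2)r^2$. Thus $r^2\le\varepsilon/2$, so $z$ is an interior point and

$$\xi'=\xi-(\Lambda+4)(z-x)\in\partial F(z).$$

The error of the cut $(F,z,\xi')$ is the left side of (5.2) minus $(\Lambda+4)r^2$, which is $O(\varepsilon)$. This one cut satisfies (5.1).

Locality passes to smaller sets. It therefore also holds for the maps based on local maximizers and on eigenvectors in [Pol.1, Examples 6.5–6.7], when the gradients are Lipschitz as above. ■

Now let c.d.f. maps be given for $f$ and $\psi$. Let the *cross over function* $\gamma:\mathbb R_+\to\mathbb R_+$ be continuous and strictly increasing, with $\gamma(0)=0$. Define

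$$\bar G_\varepsilon(x)=\begin{cases}\{0\}\times G_\varepsilon f(x),&\psi(x)<-\varepsilon,\\[2pt] \operatorname{co}\big(\{\gamma(\psi(x)_+)\}\times G_\varepsilon f(x)\ \cup\ \{0\}\times G_\varepsilon\psi(x)\big),&\psi(x)\ge-\varepsilon.\end{cases}\tag{5.3}$$

Let $-\bar h_\varepsilon(x)$ be the shortest vector in $\bar G_\varepsilon(x)$. For a fixed $\nu\in(0,1)$, let

$$\varepsilon(x)=\max\{\varepsilon\in\{0,1,\nu,\nu^2,\dots\}\mid\|\bar h_\varepsilon(x)\|^2\ge\varepsilon\}.\tag{5.4}$$

**Algorithm 5.1.**

*Data:* $x_0\in\mathbb R^n$ and $\alpha,\beta\in(0,1)$.

*Step 0:* Set $i=0$.

*Step 1:* Compute $\varepsilon_i=\varepsilon(x_i)$ and $\bar h_i=(h_i^0,h_i)=\bar h_{\varepsilon_i}(x_i)$.

*Step 2:* Let $\lambda_i$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ which passes the appropriate test. If $\psi(x_i)>0$, the test is

$$\psi(x_i+\lambda h_i)-\psi(x_i)\le-\alpha\lambda\|\bar h_i\|^2.\tag{5.5a}$$

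If $\psi(x_i)\le0$, the test is

$$f(x_i+\lambda h_i)-f(x_i)\le-\alpha\lambda\|\bar h_i\|^2,\qquad\psi(x_i+\lambda h_i)\le0.\tag{5.5b}$$

*Step 3:* Set $x_{i+1}=x_i+\lambda_ih_i$, increase $i$ by one, and return to Step 1. ■

This is Algorithm 6.3 of [Pol.1] with the Armijo rule (6.31) of that paper, except that the required decrease is proportional to $\|\bar h_i\|^2$ rather than to $\varepsilon_i$.

The shortest vector property gives

$$\langle\bar\xi,\bar h_i\rangle\le-\|\bar h_i\|^2\qquad\forall\,\bar\xi\in\bar G_{\varepsilon_i}(x_i).\tag{5.6}$$

Since $\partial F\subset G_\varepsilon F$, Step 2 is well defined. Once an iterate is feasible, all later iterates are feasible.

**Proposition 5.1.** Every accumulation point $\hat x$ of Algorithm 5.1 satisfies $0\in\bar G_0(\hat x)$. That is, $\hat x$ is stationary if it is feasible, and $0\in\partial\psi(\hat x)$ otherwise.

**Proof.** Suppose that $0\notin\bar G_0(\hat x)$. By (b) and (c), there are $\hat\varepsilon>0$ and $C$ such that $\varepsilon_i\ge\hat\varepsilon$ and $\|h_i\|\le C$ for all $x_i$ near $\hat x$.

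Put $\zeta=(1-\alpha)\hat\varepsilon/C$. By (a), (d) and the upper semicontinuity of $\partial F$,

$$\partial F(z)\subset G_{\varepsilon_i}F(x_i)+\zeta B$$

for $z,x_i$ near $\hat x$ and $F=f,\psi$. Lebourg's mean value theorem and (5.6) then give a $\hat\lambda\in(0,1]$ such that, for $\lambda\le\hat\lambda$ and $x_i$ near $\hat x$,

$$F(x_i+\lambda h_i)-F(x_i)\le\lambda(-\|\bar h_i\|^2+\zeta C)\le-\alpha\lambda\|\bar h_i\|^2.$$

This holds for $F=f$ if $\psi(x_i)\le0$, and for $F=\psi$ if $\psi(x_i)\ge-\varepsilon_i$. If $\psi(x_i)<-\varepsilon_i$, feasibility is preserved after reducing $\hat\lambda$ to at most $\hat\varepsilon/(LC)$.

Thus $\lambda_i\ge\beta\hat\lambda$ near $\hat x$, and infinitely many steps produce a decrease of at least $\alpha\beta\hat\lambda\hat\varepsilon$. But one of $f(x_i)$, $\psi(x_i)$ is eventually the quantity being decreased, and it converges to its value at $\hat x$. This is a contradiction. ■

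**Theorem 5.1 (Main theorem).** Suppose that

**(i)** $f$ and $\psi$ are l.L.c., and P is tame;

**(ii)** both families of c.d.f. maps are $\sigma$-local for a summable gauge $\sigma$;

**(iii)** $\int_0^1dt/\gamma(t)<\infty$.

Let $\hat x$ be an accumulation point of a sequence constructed by Algorithm 5.1. If $\psi(\hat x)=0$, assume that $0\notin\partial\psi(\hat x)$. Then

$$\sum_{i=0}^\infty\|x_{i+1}-x_i\|<\infty\qquad\text{and}\qquad x_i\to\hat x.$$

The limit is stationary if it is feasible, and satisfies $0\in\partial\psi(\hat x)$ otherwise.

In particular, suppose that $0\notin\partial\psi(x)$ whenever $\psi(x)\ge0$. Then either $\|x_i\|\to\infty$, or the sequence has finite length and converges to a stationary point of P.

**Proof.** In view of Proposition 5.1, only finite length needs proof. Replacing $\sigma$ by the summable gauge $\min\{\sigma(t),\sqrt t\}$, we may assume that $\sigma(t)\le\sqrt t$. Take $D=B(\hat x,1)$, and a ball $X$ which serves for both families in Definition 5.2.

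*Case 1: some iterate is feasible.* Then $\hat x$ is normal. We claim that, for feasible $x\in D$ and $\varepsilon\in[0,1]$,

$$\Theta(x)\le\|\bar h_\varepsilon(x)\|+C\sqrt\varepsilon.\tag{5.7}$$

Write $-\bar h_\varepsilon(x)=(0,\ \mu\xi_f+(1-\mu)\xi_\psi)$, with $\xi_F\in G_\varepsilon F(x)$ and $\mu\in[0,1]$. Here $\mu=1$ if $\psi(x)<-\varepsilon$. Choose bundles for $\xi_f$ and $\xi_\psi$ as in (5.1), and combine them with the multipliers $\mu$ and $1-\mu$.

If $\mu<1$, the cuts of the $\psi$-bundle are now regarded as constraint cuts. This raises each of their errors by $-\psi(x)\in[0,\varepsilon]$. Hence $s$ does not increase, and $E$ increases by at most $\varepsilon$. Subadditivity of $\sigma$ now gives (5.7).

For feasible $x_i\in D$ we have $h_i^0=0$ and $\sqrt{\varepsilon_i}\le\|h_i\|$, so $\Theta(x_i)\le C\|h_i\|$. By (5.5b),

$$f(x_i)-f(x_{i+1})\ge\alpha\|h_i\|\,\|x_{i+1}-x_i\|\ge c\,\Theta(x_i)\,\|x_{i+1}-x_i\|.$$

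Theorem 4.1 applies to the feasible tail of the sequence.

In the remaining two cases every iterate is infeasible. Then $\psi(x_i)\downarrow\psi(\hat x)\ge0$, and (5.5a) gives

$$\psi(x_i)-\psi(x_{i+1})\ge\alpha\|\bar h_i\|\,\|x_{i+1}-x_i\|.\tag{5.8}$$

Put $\gamma_i=\gamma(\psi(x_i))$ and write $-\bar h_i=\mu(\gamma_i,\xi_f)+(1-\mu)(0,\xi_\psi)$, with $\xi_F\in G_{\varepsilon_i}F(x_i)$. Then $\mu\le\|\bar h_i\|/\gamma_i$ and $\xi_\psi=-h_i+\mu(\xi_\psi-\xi_f)$. Therefore, for $x_i\in D$,

$$\|\xi_\psi\|\le(1+C/\gamma_i)\,\|\bar h_i\|.\tag{5.9}$$

*Case 2: $\psi(\hat x)=0$.* Since $0\notin\partial\psi(\hat x)$, axiom (c) gives $b,\hat\varepsilon>0$ such that $\|\xi_\psi\|\ge b$ whenever $x_i$ is near $\hat x$ and $\varepsilon_i\le\hat\varepsilon$. In that event, (5.9) yields $\|\bar h_i\|\ge b\gamma_i/(\gamma_i+C)$. If instead $\varepsilon_i>\hat\varepsilon$, then $\|\bar h_i\|\ge\sqrt{\hat\varepsilon}$.

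In both events $\|\bar h_i\|\ge c\,\gamma(\psi(x_i))$ near $\hat x$. By (5.8) and (iii), Lemma 2.2 applies with $V=\psi$ and $W=1/(\alpha c\gamma)$.

*Case 3: $\psi(\hat x)>0$.* Now $\gamma_i\ge\gamma(\psi(\hat x))>0$. Let $\Theta_\psi$ be the function (4.2) for the unconstrained problem $\min\psi$. By (5.1) and (5.9), for $x_i\in D$,

$$\Theta_\psi(x_i)\le\|\xi_\psi\|+C\sqrt{\varepsilon_i}\le C\|\bar h_i\|.$$

By (5.8), Theorem 4.1 applies to that problem. ■

**Proposition 5.2 (Rate).** In Theorem 5.1, suppose that $f,\psi$ are subanalytic, that each family is the one defined in Example 5.1 or 5.2, and that some iterate is feasible. Then, for some $\vartheta\in[\frac12,1)$,

$$f(x_i)-f(\hat x)=O\big(i^{-1/(3\vartheta-1)}\big),\qquad\|x_i-\hat x\|=O\big(i^{-(1-\vartheta)/(3\vartheta-1)}\big).$$

**Proof.** Use $\sigma(t)=\sqrt t$. Let $t_i=f(x_i)-f(\hat x)$, with $i$ large. We may assume that $t_i>0$.

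If $0<\varepsilon_i<1$, the test in (5.4) fails at $\varepsilon_i/\nu$, so (5.7) gives $\Theta(x_i)\le C\sqrt{\varepsilon_i}$. The same bound holds for $\varepsilon_i=1$, because $\Theta$ is bounded. It holds for $\varepsilon_i=0$ by letting $\varepsilon=\nu^k\to0$ in (5.7). Proposition 4.1 therefore gives $\varepsilon_i\ge ct_i^{2\vartheta}$.

For a large constant $\Lambda\ge2L$, both families satisfy

$$\partial F(z)\subset G_\varepsilon F(x)+\Lambda\|z-x\|B\qquad\text{for }\|z-x\|\le\varepsilon/\Lambda,$$

with $x$ near $\hat x$ and $\varepsilon\le1$. In Example 5.2, this holds because a maximizer $y$ at $z$ is $\varepsilon$-active at $x$.

By Lebourg's theorem and (5.6), the test (5.5b) is passed when $\lambda\le(1-\alpha)/\Lambda$ and $\lambda\|h_i\|\le\varepsilon_i/\Lambda$. Consequently

$$t_i-t_{i+1}\ge c\min\{\|h_i\|^2,\varepsilon_i\|h_i\|\}\ge c\,\varepsilon_i^{3/2}\ge c\,t_i^{3\vartheta}.$$

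By convexity, $t_i^{1-3\vartheta}$ increases by at least a fixed amount at each step. This proves the first estimate. The second follows from the bound $\|x_i-\hat x\|\le Ct_i^{1-\vartheta}$ in Lemma 2.2. ■

The next example shows that Polak's axioms alone do not imply convergence, and that summability cannot be dropped from (ii).

**Example 5.3.** Let $\sigma$ be any nonsummable gauge with $\sigma(t)^2/t\to0$ as $t\downarrow0$. Examples are $\sigma(t)=t$ and $\sigma(t)=t\log(3+1/t)$. Consider the unconstrained problem with $f(u,v)=|v|$.

Put $b(v)=\sigma(2|v|)$ and $q(v)=\sqrt{8/\nu}\,b(v)$. Let $\omega(v)\in\{-1,1\}$ be chosen below. If $v\ne0$ and $b(v)^2\le\varepsilon$, set

$$G_\varepsilon f(u,v)=\operatorname{co}\{(0,\operatorname{sgn}v),\ (\omega(v)q(v),-\operatorname{sgn}v)\}.$$

Otherwise set $G_\varepsilon f=\partial f$.

Since $q(v)\to0$ as $v\to0$, these are c.d.f. maps for any choice of $\omega$. They are $\sigma$-local. Indeed, the second vertex is within $q(v)$ of the vector $(0,-\operatorname{sgn}v)\in\partial f(u,0)$. The corresponding cut lies at distance $|v|$ and has error $2|v|$.

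For $v>0$, the shortest vector in the segment is

$$p=\frac{(2\omega q,\ q^2)}{4+q^2},\qquad\|p\|^2=\frac{q^2}{4+q^2}.$$

Choose $v_0>0$ so small that $q^2\le\min\{4,2v\}$ on $(0,v_0]$. There $\|p\|^2\ge b^2/\nu$, so (5.4) selects an $\varepsilon\ge b^2$. Hence $h=-p$, and the unit step is accepted.

Starting from $(0,v_0)$, we obtain

$$v_{i+1}=v_i-\|p_i\|^2\in[v_i/2,v_i),\qquad|u_{i+1}-u_i|=\frac{2(v_i-v_{i+1})}{q(v_i)}.$$

The sequence $\{v_i\}$ does not depend on $\omega$, and it tends to $0$. The horizontal steps also tend to $0$. Since $q(v_i)\le C\sigma(t)$ for $t\in[v_{i+1},v_i]$, their lengths sum to at least $c\int_0^{v_0}dt/\sigma(t)=\infty$.

Now choose the signs $\omega(v_i)$ so that $u_i$ increases until it exceeds $1$, then decreases until it is negative, and so on. The sequence is bounded, and its set of accumulation points is $[0,1]\times\{0\}$. ■

## 6. IMPLEMENTABLE ALGORITHMS

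Theorem 4.1 does not require an exact shortest vector. It therefore applies to methods which use finitely many generalized gradients per step.

**Definition 6.1.** A *$\delta$-bundle* at a feasible point $x$ is a bundle in which all $\|z_j-x\|\le\delta$, and each constraint cut satisfies $\psi(z_j)\ge f(z_j)-f(x)$.

The constraint cuts of a $\delta$-bundle have $|\psi(z_j)|\le L\delta$. Hence

$$|e_j|\le2L\delta\ \text{ for all }j,\qquad E\le2L\delta,\qquad s\le3L\delta.\tag{6.1}$$

**Corollary 6.1 (Sampling methods).** Let P be tame and $p\in(0,1)$. Let $\{x_i\}$ be a feasible sequence with a normal accumulation point. Suppose that, whenever $x_{i+1}\ne x_i$, there is a $\delta_i$-bundle at $x_i$ such that

$$0<\delta_i\le\delta_0,\qquad\|g_i\|\ge c\,\delta_i^{\,p},\qquad f(x_i)-f(x_{i+1})\ge c\,\|g_i\|\,\|x_{i+1}-x_i\|.\tag{6.2}$$

Then the sequence converges and has finite length.

**Proof.** Take $\sigma(t)=t^p$ and $X=B(\hat x,1+\delta_0)$, where $\hat x$ is the accumulation point. By (6.1), $\Theta(x_i)\le\|g_i\|+C\delta_i^p\le C\|g_i\|$ at each moving step near $\hat x$. Apply Theorem 4.1. ■

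**Example 6.1 (Gradient sampling).** Consider the unconstrained algorithm of [Bur.1, Kiw.2]. When the sampled vector $g_i$ is shorter than the current tolerance, the iterate is kept, and the sampling radius and the tolerance are multiplied by fixed factors $a$ and $b$. Otherwise the algorithm takes an Armijo step. This step may be followed by a perturbation, no longer than the step, which preserves the Armijo inequality.

If $0<a<b<1$, then (6.2) holds with $p=\log b/\log a$. So, for tame $f$, *every* realization with an accumulation point converges.

Suppose that the stopping tolerances are zero and at least $n+1$ gradients are sampled. If $f$ is continuously differentiable on an open set of full measure, as tame functions are, then almost surely either $f(x_i)\to-\infty$ or all accumulation points are stationary [Kiw.2, Bur.2]. Thus, for tame $f$ and $a<b$, almost surely either $\|x_i\|\to\infty$ or the iterates converge to a single stationary point. ■

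**Corollary 6.2 (Bundle methods).** Let $f$ be l.L.c. and tame. Suppose that the serious steps of a method are $x_{i+1}=x_i-\lambda_ig_i$, with $\lambda_i\ge0$. Suppose that $g_i$ comes from an $f$-bundle whose points lie in a fixed bounded set, and that

$$f(x_i)-f(x_{i+1})\ge\alpha\lambda_i\Delta_i,\qquad\Delta_i=\|g_i\|^2+\sum_j\mu_j\max\{e_j,\kappa\|z_j-x_i\|^2\},$$

with fixed $\alpha,\kappa>0$. If $\{x_i\}$ has an accumulation point, then it converges and has finite length.

**Proof.** Let $X$ contain the bundle points and a neighborhood of the accumulation point. With $\sigma(t)=\sqrt t$, the Cauchy–Schwarz inequality gives $\Theta(x_i)\le C\sqrt{\Delta_i}$ for $x_i\in X$. Also $\|x_{i+1}-x_i\|\le\lambda_i\sqrt{\Delta_i}$. Hence (4.4) holds. ■

Finally, we consider a fixed radius $\delta$ and a fixed tolerance $\tau$. For general Lipschitz data, the standard bound on the number of Goldstein steps is $O(1/(\delta\tau))$. On tame problems the product becomes a sum. For a related improvement for the smooth gradient method, see [Jos.1].

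**Theorem 6.1.** Suppose that P is tame, $x_0$ is feasible, and $K=\{x\mid\psi(x)\le0,\ f(x)\le f(x_0)\}$ is compact and consists of normal points. Let $\alpha>0$. Then there is a constant $C$ such that the following holds for all $\delta,\tau\in(0,1]$.

If $x_0,\dots,x_N$ are feasible, and each $x_i$ with $i<N$ has a $\delta$-bundle satisfying

$$\|g_i\|\ge\tau,\qquad f(x_i)-f(x_{i+1})\ge\alpha\delta\|g_i\|,\tag{6.3}$$

then $N\le C(1/\delta+1/\tau)$.

**Proof.** Let $X\supset K+B$. By compactness, (4.1) holds on all of $K$ with one $\theta\le\frac12$.

Fix $a\in f(K)$. Apply Theorem 3.1 both to $(f,\psi,a)$ and to $(-f,-\psi,-a)$. The second application reverses the signs of $g$ and of the errors, and leaves $m$ and the bounds (6.1) unchanged. Choose one weight $w\ge1/\theta$ which serves for both. Since $tw(t)\le\int_0^tw$, we may reduce $\eta$ so that $tw(t)\le\frac14$.

Let $t_i=|f(x_i)-a|$, and suppose that $2L\delta/\theta\le t_i<\eta$. Then (6.1) gives $E\le\theta t_i$ and $s\le t_i$.

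- If $m\ge2\theta$, then (3.3) gives $\|g_i\|\ge1/w(t_i)-t_i$.
- If $m<2\theta$, then (4.1) gives $\|g_i\|\ge\theta-2t_i$.

In either case,

$$\|g_i\|\ge\frac1{2w(t_i)}.\tag{6.4}$$

We now count the steps with $t_i<\eta$. At most $1+l/d$ steps can start with $f(x_i)$ in an interval of length $l$ and each decrease $f$ by at least $d$. By (6.3), the steps with $t_i<2L\delta/\theta$ therefore number at most $1+4L/(\theta\alpha\tau)$.

Divide the other steps into the shells $t_i\in[u,2u)$, with $u=2^{-k}\eta$ and $k\ge1$. Only $O(1+\log(1/\delta))$ shells occur. By (6.3) and (6.4), each shell contains at most

$$2\left(1+\frac{2u\,w(u)}{\alpha\delta}\right)$$

steps. Since $uw(u)\le2\int_{u/2}^uw$, the sum over the shells is $O(1/\delta)$.

Finitely many of the intervals $(a-\eta,a+\eta)$ cover $f(K)$, and this cover does not depend on $\delta$ or $\tau$. Adding the counts completes the proof. ■

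**Example 6.2.** Grimmer and Jia [Gri.1] extend the methods of [Zha.1, Dav.2] to problem P. Consider their Algorithm 1 with the randomized search of their Algorithm 2.

Each outer step has length $\delta$, preserves feasibility, and satisfies (6.3) with $\alpha=\frac14$. The run ends with a $\delta$-bundle for which $\|g\|\le\tau$. With probability at least $1-\pi$, each search needs $O(\tau^{-2}\log(2/\pi))$ gradient evaluations.

Under the hypotheses of Theorem 6.1, the unchanged algorithm therefore needs, with high probability and up to a logarithmic factor,

$$O(\delta^{-1}\tau^{-2}+\tau^{-3})$$

evaluations, in place of their bound $O(\delta^{-1}\tau^{-3})$. Our constant depends on the problem, including its dimension. Thus there is no conflict with the worst case lower bound of [Kor.1].

Under the same hypotheses, restart the algorithm from its last point with $\delta=a^k$ and $\tau=b^k$, $k=1,2,\dots$, where $0<a<b<1$. By Corollary 6.1 and Lemma 4.1(a), the resulting sequence almost surely has finite length and converges to a stationary point of P. ■

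## 7. CONCLUSION

For tame l.L.c. problems, Polak's phase I - phase II algorithm produces a sequence of finite length once an accumulation point satisfies the constraint qualification. This requires $\sigma$-local maps with summable $\sigma$, an integrable $1/\gamma$, and the step size rule (5.5). The underlying inequality also applies to sampling and bundle methods, under the conditions of Section 6.

Several cases are not covered:

- exact line searches, and Armijo rules whose required decrease is proportional only to $\varepsilon_i$;
- accumulation points with $\psi(\hat x)=0$ and $0\in\partial\psi(\hat x)$;
- gradient sampling with reduction factors $a\ge b$;
- bundle methods in which errors of opposite sign cancel during aggregation.
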